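# Generalization Error of In-Context Linear Regression with Arbitrary Covariance: The Asymptotic Formulas Are Exact up to Three Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of least squares with Gaussian inputs has a closed finite sample form, as does that of least norm regression with isotropic inputs. For general covariance and regularization one relies on asymptotic formulas, whose error estimates involve unspecified constants and conditions on the spectrum. This work shows that shifting the sample size turns these formulas into rigorous two-sided bounds, for every covariance and every regularization strength. With $N$ examples, the Bayes error lies between its asymptotic values at $N$ and $N-1$ examples. For an arbitrary fixed task, the asymptotic formula for the expected error becomes exact once each of its terms is evaluated at a suitable sample size in $[N-3,N+3]$. Its systematic and noise components are therefore each correct within a factor $1-14/\nu$, where $\nu$ is the effective distance to the interpolation threshold. The order $1/\nu$ is optimal. Explicit moment and tail bounds are also derived, and a byproduct determines the mean squared error of randomized low-rank approximation up to one sketch vector.

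## 1. Introduction

Transformers trained on linear regression prompts can reproduce gradient descent, ridge regression and least squares [2, 3, 4]. Assessing such a learner requires the errors of these methods at the actual prompt length, which may be small. Duraisamy [1] asks for finite sample results with no arbitrary constants, and obtains them for isotropic Gaussian inputs. His least squares formulas follow a pattern. With $N$ examples in dimension $n$, asymptotic theory produces the denominator $N-n$, whereas the exact first and second moments contain $N-n-1$ and $N-n-3$. The finite sample correction amounts to a shift by a few examples.

Those calculations use inverse Wishart moments, which do not give the error of regularized regression or of anisotropic interpolation. We prove that the pattern nevertheless holds in these settings.

We consider a prompt of i.i.d. pairs with $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ and $y_i=w_1^Tx_i+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$. Choose coordinates so that $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$ with $s_j>0$. Let $X\triangleq[x_1\ \cdots\ x_N]$, let $w_0$ be the existing weights, and put $b\triangleq w_1-w_0$. The updated weights are

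$$
\hat w\triangleq w_0+XG^{-1}(y-X^Tw_0),\qquad G\triangleq\lambda I_N+X^TX. \tag{1.1}
$$

For $\lambda>0$ this is ridge regression centered on $w_0$, or equivalently one *implicit* gradient step of size $\eta=N/\lambda$. For $\lambda=0$ it is the least norm solution, to which gradient descent from $w_0$ converges. The generalization error on an independent pair $(\hat x,\hat y)$ is $\ell\triangleq(\hat y-\hat w^T\hat x)^2$.

Throughout, $N\ge2$, and if $\lambda=0$ we require $N\le n-2$. The remaining unregularized cases are classical (Section 4). Omitted Gaussian features can be absorbed into $w_1$ and $\sigma^2$, and any positive definite quadratic penalty reduces to (1.1) by a change of variables.

To state the asymptotic formula, define $\kappa_M$ and $r_j(M)$ for a real sample size $M$ by

$$
\frac{\lambda}{\kappa_M}+\sum_j\frac{s_j}{s_j+\kappa_M}=M,\qquad r_j(M)\triangleq\frac{\kappa_M}{s_j+\kappa_M}.
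$$

Both decrease with $M$. For $M\le0$, set $\kappa_M=\infty$ and $r_j(M)=1$. For $\lambda=0$ and $M\ge n$, set $\kappa_M=0$. Random matrix theory and statistical physics [5–10] predict that $\mathbb E[\ell]$ is close to

$$
L\triangleq\frac{\lambda+\sum_js_jr_j(N)}{\lambda+\sum_js_jr_j(N)^2}\Big(\sigma^2+\sum_js_jb_j^2\,r_j(N)^2\Big). \tag{1.2}
$$

The numerator of the fraction is $N\kappa_N$ and its denominator is $\nu\kappa_N$, where

$$
\nu\triangleq N-\sum_j\Big(\frac{s_j}{s_j+\kappa_N}\Big)^2.
$$

In the least squares limit, $\nu=N-n$.

The accuracy of (1.2) has received much attention. Hastie et al. [8] bound its error when $n$ and $N$ are comparable. Cheng and Montanari [11] and Misiakiewicz and Saeed [12] prove dimension-free multiplicative estimates. The latter have relative error $N^{-1/2}$, up to logarithms and factors depending on the spectrum and on $\lambda$. Jacot et al. [13] treat Gaussian inputs, with errors that grow with $\operatorname{Tr}\Sigma/\lambda$. Stark and Dörnemann [14] give quantitative bounds under fourth moment conditions. Several of these works allow non-Gaussian inputs and give concentration over the design. Our results are specific to Gaussian inputs, and in return have explicit constants and no spectral conditions.

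Section 2 proves the main results on the expected error. Section 3 gives moment and probabilistic bounds. Section 4 draws consequences for least norm regression and low-rank approximation, and Section 5 discusses related work. The numbered identities used in the proofs are collected in the Appendix.

## 2. Expected Generalization Error

Write row $j$ of $X$ as $\sqrt{s_j}\,z_j^T$, so that the $z_j\sim\mathcal N(0,I_N)$ are independent and $G=\lambda I+\sum_js_jz_jz_j^T$. We also use an independent auxiliary feature $z_0\sim\mathcal N(0,I_N)$ with $s_0=0$. Define

$$
D\triangleq I_n-XG^{-1}X^T,\qquad K\triangleq\lambda+\mathbb E\operatorname{Tr}[\Sigma D].
$$

For $\lambda>0$, $D=\lambda(\lambda I+XX^T)^{-1}$. The test residual is

$$
\hat y-\hat w^T\hat x=\hat x^TDb-\hat x^TXG^{-1}\varepsilon+\hat\varepsilon. \tag{2.1}
$$

If the task is drawn as $b\sim\mathcal N(0,\rho^2I)$ and $\sigma^2=\rho^2\lambda$, then $\hat w$ is the posterior mean. By Identity 1, its expected error is $\rho^2K$. Thus $K$ gives the best error that any in-context learner can attain on such tasks.

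In the proofs we use

$$
q_M\triangleq\frac1{\kappa_M},\qquad \Phi(t)\triangleq\lambda t+\sum_j\frac{s_jt}{1+s_jt},\qquad \phi(t)\triangleq e^{-\lambda t/2}\prod_j(1+s_jt)^{-1/2}.
$$

These satisfy $\Phi(q_M)=M$ whenever $0<q_M<\infty$, and $t\phi'(t)/\phi(t)=-\Phi(t)/2$.

**Theorem 2.1 (One-Sample Bounds).** *The matrix $\mathbb E[D]$ is diagonal, and*

$$
r_j(N+1)\le\mathbb E[D_{jj}]\le r_j(N-1), \tag{2.2}
$$

$$
N\kappa_N\le K\le(N-1)\kappa_{N-1}, \tag{2.3}
$$

$$
\frac1{\kappa_N}\le\mathbb E\operatorname{Tr}[G^{-1}]\le\frac1{\kappa_{N+1}}. \tag{2.4}
$$

*Note:* Both sides of (2.3) are sharp. The lower bound is an equality for $\Sigma=I$ and $\lambda=0$. If $N\ge n+2$ and $\lambda\to0$, then $K/\lambda$ and $(N-1)\kappa_{N-1}/\lambda$ both tend to $(N-1)/(N-n-1)$.

*Proof.* Changing the sign of one $z_j$ shows that $\mathbb E[D]$ is diagonal. In Steps 1–3 we take $\lambda=0$.

**Step 1: rotating two features.** Fix distinct $i,j\in\{0,\dots,n\}$. Let $G_0\triangleq G-s_iz_iz_i^T-s_jz_jz_j^T$, which is almost surely invertible. Let $t_1,t_2$ be the eigenvalues of

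$$T\triangleq[z_i\ z_j]^TG_0^{-1}[z_i\ z_j].$$

The law of $[z_i\ z_j]$ is invariant under right multiplication by an orthogonal matrix. Given $G_0,t_1,t_2$, the eigenvectors of $T$ therefore make a uniformly distributed angle $\theta$ with the axes. With $A_k\triangleq1+s_it_k$ and $B_k\triangleq1+s_jt_k$,

$$
\frac{\det G}{\det G_0}=\det\big(I+\operatorname{diag}(s_i,s_j)T\big)=A_1B_2\cos^2\theta+A_2B_1\sin^2\theta.
$$

By Identity 3, the logarithm of this ratio has $\theta$-average $2\log\frac12(\sqrt{A_1B_2}+\sqrt{A_2B_1})$.

Now $z_i^TG^{-1}z_i=\partial_{s_i}\log\det G$. Differentiating, and writing $c_k\triangleq(A_kB_k)^{-1/2}$, gives

$$
\mathbb E_\theta[z_i^TG^{-1}z_i]=\frac{c_1t_1+c_2t_2}{c_1A_1+c_2A_2}=\frac{U}{1+s_iU},\qquad U\triangleq\frac{c_1t_1+c_2t_2}{c_1+c_2}.
$$

The variable $U$ is symmetric in $s_i$ and $s_j$. Hence $\mathbb E_\theta[z_j^TG^{-1}z_j]=U/(1+s_jU)$ with the *same* $U$.

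Define numbers $u_k$ by $\mathbb E[z_k^TG^{-1}z_k]=u_k/(1+s_ku_k)$. Then

$$u_0=\mathbb E\operatorname{Tr}[G^{-1}]<\infty,\qquad \mathbb E[D_{jj}]=\frac1{1+s_ju_j},$$

where finiteness follows from Identity 5. If $s_i\le s_j$, the concave map $x\mapsto x/(1+(s_j-s_i)x)$ sends $U/(1+s_iU)$ to $U/(1+s_jU)$. Jensen's inequality gives

$$
s_i\le s_j\quad\Longrightarrow\quad u_j\le u_i. \tag{2.5}
$$

In particular, $u_j\le u_0$ for every $j$.

**Step 2: two trace identities.** Since $\sum_js_jz_j^TG^{-1}z_j=N$,

$$
N=\sum_{j=1}^n\frac{s_ju_j}{1+s_ju_j}\le\Phi(u_0).
$$

Next write $[z_1\ \cdots\ z_n]=W^{1/2}O$ as in Identity 5. Then

$$
\sum_{j=1}^nz_j^TG^{-1}z_j=\operatorname{Tr}[(O\Sigma O^T)^{-1}],\qquad \operatorname{Tr}[G^{-1}]=\operatorname{Tr}[W^{-1}(O\Sigma O^T)^{-1}].
$$

Taking expectations gives

$$
(n-N-1)u_0=\sum_{j=1}^n\frac{u_j}{1+s_ju_j}\le\sum_{j=1}^n\frac{u_0}{1+s_ju_0}=u_0\big(n-\Phi(u_0)\big).
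$$

Thus $N\le\Phi(u_0)\le N+1$, which is (2.4). It also follows that $u_j\le q_{N+1}$, which is the lower bound in (2.2).

**Step 3: duality.** The matrix $I-D$ projects onto $\Sigma^{1/2}\mathcal S$, where $\mathcal S$ is a uniformly random $N$-dimensional subspace. Hence $D$ projects onto $\Sigma^{-1/2}\mathcal S^\perp$. It has the law of $I-D'$, where primes refer to covariance $\Sigma^{-1}$ and $n-N$ examples.

The definitions give $u_j'=1/u_j$ and $q'_M=1/q_{n-M}$. Applying Step 2 to the primed problem yields $u_j\ge q_{N-1}$, the upper bound in (2.2). Multiplying that bound by $s_j$ and summing gives the upper bound in (2.3).

For the lower bound, put $\Delta_j\triangleq\mathbb E[D_{jj}]-r_j(N)$. These numbers sum to zero, and $\Delta_j>0$ exactly when $u_j<q_N$. By (2.5), there is an $s_*$ with $(s_j-s_*)\Delta_j\ge0$ for all $j$. Therefore

$$K-N\kappa_N=\sum_j(s_j-s_*)\Delta_j\ge0.$$

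**Step 4: positive $\lambda$.** Replace the regularization by $J$ extra features of variance $\lambda/J$, and apply Steps 1–3. The new Gram matrix is $X^TX+(\lambda/J)W_J$, with $W_J$ Wishart, and it converges almost surely to $G$ as $J\to\infty$.

The new function $\Phi$ has $\lambda t/(1+\lambda t/J)$ in place of $\lambda t$, so every $\kappa_M$ converges. The entries $D_{jj}$, $j\le n$, converge and are bounded. The extra features contribute between $\lambda(1-N/J)$ and $\lambda$ to $K$. Finally, the trace of the inverse Gram matrix is at most $(J/\lambda)\operatorname{Tr}[W_J^{-1}]$, which converges to $N/\lambda$ almost surely and in expectation. All three inequalities therefore pass to the limit. ∎

The error on a fixed task is quadratic in $D$, and needs a further argument.

**Theorem 2.2 (Expected Error).** *There are numbers $\alpha_j,\beta_j$, depending only on $\Sigma,\lambda,N$, with*

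$$
r_j(N+1)\le\alpha_j\le r_j(N-1),\qquad r_j(N+3)^2\le\beta_j\le r_j(N-3)^2,
$$

*such that, for every task $b$ and every noise level $\sigma$,*

$$
\boxed{\;\mathbb E[\ell]=\frac{\lambda+\sum_js_j\alpha_j}{\lambda+\sum_js_j\beta_j}\Big(\sigma^2+\sum_js_jb_j^2\,\beta_j\Big).\;} \tag{2.6}
$$

*Proof.* We first take $\lambda>0$.

**Step 1: reduction to a ratio.** Put $F\triangleq X^T\Sigma X=\sum_ks_k^2z_kz_k^T$ and

$$
\tau_0\triangleq1+z_0^TG^{-1}FG^{-1}z_0,\qquad \tau_j\triangleq\frac{(D\Sigma D)_{jj}}{s_j}=\sum_{k=1}^n\big(\delta_{kj}-s_kz_k^TG^{-1}z_j\big)^2.
$$

Sign symmetry makes $\mathbb E[D\Sigma D]$ diagonal. Equation (2.1) and Identity 1 then give

$$
\mathbb E[\ell]=\sigma^2\mathbb E[\tau_0]+\sum_js_jb_j^2\mathbb E[\tau_j],\qquad K=\lambda\mathbb E[\tau_0]+\sum_js_j\mathbb E[\tau_j].
$$

Thus (2.6) holds with $\alpha_j\triangleq\mathbb E[D_{jj}]$ and $\beta_j\triangleq\mathbb E[\tau_j]/\mathbb E[\tau_0]$. Theorem 2.1 bounds $\alpha_j$. Fix $j$ and write $s=s_j$. It remains to prove

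$$
(1+sq_{N-3})^2\le\frac{\mathbb E[\tau_0]}{\mathbb E[\tau_j]}\le(1+sq_{N+3})^2. \tag{2.7}
$$

**Step 2: rotating $z_j$ against $z_0$.** Let $G_0,F_0,\phi_0$ denote $G,F,\phi$ with feature $j$ removed. With $Y\triangleq[z_j\ z_0]$, define

$$
T\triangleq Y^TG_0^{-1}Y,\qquad H\triangleq I_2+Y^TG_0^{-1}F_0G_0^{-1}Y,\qquad C\triangleq I_2+sT.
$$

The Sherman–Morrison formula gives

$$G^{-1}z_j=\frac{G_0^{-1}z_j}{C_{11}},\qquad G^{-1}z_0=G_0^{-1}\Big(z_0-\frac{C_{12}}{C_{11}}z_j\Big).$$

Substituting,

$$
\tau_j=\frac{H_{11}}{C_{11}^2},\qquad \tau_0=\frac{\big(\operatorname{adj}(C)\,H\operatorname{adj}(C)\big)_{22}}{C_{11}^2}.
$$

Let $t_1,t_2$ be the eigenvalues of $T$, in uniformly random order, with unit eigenvectors $o_1,o_2$. Put $A_k\triangleq1+st_k$ and $h_k\triangleq o_k^THo_k$.

Multiplying $Y$ on the right by an independent uniform rotation preserves its law and conjugates $T$ and $H$ together. Terms containing $\sin\theta\cos\theta$ average to zero, so

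$$
\mathbb E[\tau_j]=\mathbb E\frac{h_1\cos^2\theta+h_2\sin^2\theta}{(A_1\cos^2\theta+A_2\sin^2\theta)^2},\qquad
\mathbb E[\tau_0]=\mathbb E\frac{h_1A_2^2\sin^2\theta+h_2A_1^2\cos^2\theta}{(A_1\cos^2\theta+A_2\sin^2\theta)^2}.
$$

By Identity 3 and the symmetry of the labels,

$$
\mathbb E[\tau_j]=\mathbb E\Big[\frac{h_1}{A_1\sqrt{A_1A_2}}\Big],\qquad
\mathbb E[\tau_0]=\mathbb E\Big[\frac{h_1}{A_1\sqrt{A_1A_2}}\,A_1A_2\Big]. \tag{2.8}
$$

The ratio in (2.7) is therefore a weighted mean of $A_1A_2$.

**Step 3: the weighted law of $(t_1,t_2)$.** Set $V\triangleq G_0^{-1/2}Y$, so that $T=V^TV$. Given the other features, $V$ has density

$$
(2\pi)^{-N}\det G_0\,\exp\big(-\tfrac12\operatorname{Tr}[V^TG_0V]\big),
$$

and $H=I+V^TG_0^{-1/2}F_0G_0^{-1/2}V$.

Work in an eigenbasis of $G_0$. Changing the signs of rows of $V$ preserves both this density and $T$. The conditional mean of $H$, given $T$ and the other features, therefore involves only the diagonal of $G_0^{-1/2}F_0G_0^{-1/2}$. The matrix $G_0^{-1}F_0$ has the same diagonal. With $v_k\triangleq Vo_k$, we may thus replace $h_1$ in (2.8) by

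$$
1+v_1^TG_0^{-1}F_0v_1=\frac{\det(G_0+F_0v_1v_1^T)}{\det G_0}.
$$

The denominator cancels the determinant in the density. Note that $v_1\perp v_2$, $\|v_k\|^2=t_k$ and $VV^T=v_1v_1^T+v_2v_2^T$.

Now fix $V$ and integrate over the other features. By Identity 4, the exponential produces the factor $\phi_0(t_1)\phi_0(t_2)$ and changes the law of each $z_k$ to $\mathcal N(0,(I+s_kVV^T)^{-1})$. The remaining determinant is that of

$$
G_0+F_0v_1v_1^T=\lambda I+\sum_{k\ne j}s_kz_kz_k^T(I+s_kv_1v_1^T).
$$

Under the new law, the summands are independent rank-one matrices with means

$$
s_k(I+s_kVV^T)^{-1}(I+s_kv_1v_1^T)=s_k(I+s_kv_2v_2^T)^{-1}.
$$

These means do not involve $v_1$. By Identity 7, the expected determinant equals

$$
\Psi(t_2)\triangleq\mathbb E\det\Big(\lambda I+\sum_{k\ne j}s_k\tilde z_k\tilde z_k^T\Big),\qquad \tilde z_k\sim\mathcal N\big(0,(I+s_kv_2v_2^T)^{-1}\big)\text{ independent}.
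$$

Rotate $v_2$ onto the first axis. The matrix above is then the regularized Gram matrix of $N$ independent inputs. The first has covariance $\operatorname{diag}(s_k/(1+s_kt_2))_{k\neq j}$, and the laws of the others do not depend on $t_2$. Identity 2 shows that

$$
\Psi(t)=\gamma_0+\sum_{k\ne j}\frac{\gamma_k}{1+s_kt},\qquad \gamma_0>0,\quad \gamma_k\ge0.
$$

Use Identity 6 to pass from $V$ to $(t_1,t_2)$, and note that $\phi(t_k)=\phi_0(t_k)/\sqrt{A_k}$. Equation (2.8) becomes

$$
\frac{\mathbb E[\tau_0]}{\mathbb E[\tau_j]}=\mathbb E_\star[(1+st_1)(1+st_2)], \tag{2.9}
$$

where $\mathbb E_\star$ refers to the probability density on $(0,\infty)^2$ proportional to

$$
|t_1-t_2|\,(t_1t_2)^{(N-3)/2}\,\phi(t_1)\phi(t_2)\,\omega(t_1,t_2),\qquad \omega\triangleq\frac{\Psi(t_2)}{1+st_1}. \tag{2.10}
$$

The weight $\omega$ is smooth, bounded and nonincreasing in each variable, while $t_1t_2\,\omega$ is nondecreasing in each variable.

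**Step 4: the lower bound in (2.7).** For $N\le3$ there is nothing to prove, so let $N\ge4$. On each side of the diagonal use the coordinates

$$g\triangleq\sqrt{t_1t_2},\qquad d\triangleq(\sqrt{t_1}-\sqrt{t_2})^2,$$

which range over $(0,\infty)^2$. The Jacobian of $(t_1,t_2)\mapsto(t_1+t_2,t_1t_2)=(2g+d,g^2)$ is $|t_1-t_2|$. The density of $(g,d)$ is therefore proportional to

$$
g^{N-2}\phi(g)^2\;e^{-\lambda d/2}\prod_k\Big(1+\frac{s_kd}{(1+s_kg)^2}\Big)^{-1/2}\omega. \tag{2.11}
$$

At fixed $d$, both $t_1$ and $t_2$ increase with $g$. Hence $g^2\omega$ is nondecreasing in $g$, as is the product over $k$. The conditional density of $g$ is thus $g^{N-4}\phi(g)^2$ times a nondecreasing function. Identity 8 gives $\mathbb E_\star[g]\ge q_{N-3}$.

Since $(1+st_1)(1+st_2)\ge(1+sg)^2$, Jensen's inequality proves the lower bound.

**Step 5: the upper bound in (2.7).** Use instead the coordinates $g$ and $d'\triangleq d/g^2=(t_1^{-1/2}-t_2^{-1/2})^2$. At fixed $d'$, both $t_1$ and $t_2$ again increase with $g$. By (2.11), the conditional density of $g$ is now $g^N\phi(g)^2$ times a nonincreasing function. Apply Identity 8 to this density and to its product with $g$. This gives

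$$
\mathbb E_\star[t_1t_2]=\mathbb E_\star[g^2]\le q_{N+2}\,q_{N+3}\le q_{N+3}^2.
$$

For the linear term, let $f$ be the density (2.10) and integrate $\partial_1(t_1^2f)+\partial_2(t_2^2f)$ over the quadrant. The function $f$ is locally Lipschitz. The boundary terms vanish because $N\ge2$ and $\lambda>0$. We obtain

$$
0=\mathbb E_\star\sum_{k=1}^2\Big[\frac{t_k}{2}\big(N+3-\Phi(t_k)\big)+t_k^2\,\partial_k\log\omega\Big].
$$

The last term is nonpositive, and $t\Phi(t)$ is convex. By Jensen's inequality, $\bar t\triangleq\mathbb E_\star[t_1+t_2]/2$ satisfies $\bar t\,\Phi(\bar t)\le(N+3)\bar t$. Thus $\bar t\le q_{N+3}$, and expanding (2.9) proves the upper bound.

**Step 6: $\lambda=0$.** Let $\lambda\downarrow0$. Each $\kappa_M$ converges to its value at $\lambda=0$, and $D$ converges boundedly. The variable $\tau_0$ increases to its limit, whose mean is at most $1+(\max_ks_k)\,\mathbb E\operatorname{Tr}[(X^TX)^{-1}]<\infty$. Hence $\alpha_j$ and $\beta_j$ converge, and all assertions pass to the limit. ∎

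*Note:* The shift $N-3$ cannot be replaced by $N-c$ for any $c<3$. Take $n=1$, $N=4$, $\lambda=1$ and $s_1=s\to\infty$. Then $\mathbb E[\tau_1]=\mathbb E(1+s\chi_4^2)^{-2}$ has order $s^{-2}\log s$, and $\mathbb E[\tau_0]\le3/2$. On the other hand, $q_{4-c}\ge3-c$, so $r_1(4-c)^2=O(s^{-2})$.

To express the result as a relative error, write $\mathbb E[\ell]=\sigma^2+\mathcal B+\mathcal V$. Here $\mathcal B\triangleq\mathbb E[b^TD\Sigma Db]$ is the systematic component and $\mathcal V\triangleq\sigma^2(\mathbb E[\tau_0]-1)$ is the noise component. The corresponding parts of (1.2) are

$$
\mathcal B_*\triangleq\frac N\nu\sum_js_jb_j^2r_j(N)^2,\qquad \mathcal V_*\triangleq\sigma^2\,\frac{N-\nu}{\nu}.
$$

**Corollary 2.3 (Relative Error).** *If $\nu>14$, then*

$$
\Big(1-\frac{14}\nu\Big)\mathcal B_*\le\mathcal B\le\frac{\mathcal B_*}{1-14/\nu},\qquad
\Big(1-\frac{14}\nu\Big)\mathcal V_*\le\mathcal V\le\frac{\mathcal V_*}{1-14/\nu}.
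$$

*Proof.* Put $a\triangleq1-1/\nu$, $c\triangleq1-3/\nu$ and $\Lambda\triangleq\lambda+\sum_js_j\beta_j$. Theorems 2.1 and 2.2 with Identity 9 give

$$
\frac{\beta_j}{r_j(N)^2}\in[c^2,c^{-2}],\qquad \frac{\Lambda}{\nu\kappa_N}\in[c^2,c^{-2}],\qquad \frac{K}{N\kappa_N}\in[1,a^{-1}].
$$

Since $\mathcal B=(K/\Lambda)\sum_js_jb_j^2\beta_j$ and $ac^4\ge1-13/\nu$, the first claim follows.

For the second, $\mathcal V=(\sigma^2/\Lambda)\sum_js_j(\alpha_j-\beta_j)$. With $x\triangleq s_jq_N$, the same results give

$$
\frac{x(2c-a^{-1}+c^2x)}{(1+x/a)(1+cx)^2}\le\alpha_j-\beta_j\le\frac{x(2c^{-1}-a+c^{-2}x)}{(1+ax)(1+x/c)^2}.
$$

Divide by $r_j(N)-r_j(N)^2=x/(1+x)^2$. The left side is then at least $\min(2ac-1,ac^2)\ge1-8/\nu$. The right side is at most $\max\big(2/(ac)-1,\,1/(ac^2)\big)\le(1-8/\nu)^{-1}$. Finally, $(1-8/\nu)c^2\ge1-14/\nu$. ∎

## 3. Bounds

We now pass from the mean to higher moments and tails. The relevant variable is $S\triangleq\lambda+\hat x^TD\hat x$, whose mean is $K$.

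**Theorem 3.1 (Bounds on Generalization Error).** *For every integer $1\le k<N/2$,*

$$
\prod_{i=1}^k(N+1-2i)\,\kappa_{N+3-2i}\;\le\;\mathbb E[S^k]\;\le\;\prod_{i=1}^k(N+1-2i)\,\kappa_{N-2i}. \tag{3.1}
$$

*Suppose that either*

1. *the task is fixed, $\max_j|b_j|\le\rho$ and $\sigma^2\le\rho^2\lambda$; or*
2. *$b\sim\mathcal N(0,\rho^2I)$ independently of the inputs and noise, and $\sigma^2=\rho^2\lambda$.*

*Then $\mathbb E[\ell^k]\le(2k-1)!!\,\rho^{2k}\mathbb E[S^k]$, with equality in case 2. If $0<\delta<1$ and $k=\lceil\log(\sqrt2/\delta)\rceil<N/2$, then with probability at least $1-\delta$,*

$$
\ell\le2k\,\rho^2N\kappa_{N-2k}. \tag{3.2}
$$

*Note:* If $2k<\nu$, Identity 9 bounds the right side of (3.2) by $2k\rho^2K/(1-2k/\nu)$. The factor $2k\approx2\log(1/\delta)$ takes the place of the $\delta^{-1/2}$ in a Chebyshev bound.

*Proof.* It suffices to prove (3.1) for $\lambda>0$, since $S\le\lambda+\|\hat x\|^2$ permits the limit $\lambda\downarrow0$.

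Let $G_+$ be the regularized Gram matrix of $[\hat x\ X]$. Take an independent $z\sim\mathcal N(0,I_{N+1})$, and put $v\triangleq G_+^{-1/2}z$ and $t\triangleq\|v\|^2$. The law of $G_+$ is invariant under orthogonal conjugation, and $(G_+^{-1})_{11}=1/S$ by Identity 2. Hence $t$ has the law of $\chi^2_{N+1}/S$ with independent numerator and denominator. It follows that

$$
\mathbb E[S^k]=\mathbb E[t^{-k}]\prod_{i=1}^k(N+1-2i). \tag{3.3}
$$

The density of $v$ is rotation invariant and proportional to $\mathbb E[\sqrt{\det G_+}\,e^{-v^TG_+v/2}]$. At $v=\sqrt t\,e_1$, the exponent is $-t(\lambda+\|\hat x\|^2)/2$. Identities 2 and 4 show that $t$ has density proportional to

$$
t^{(N-1)/2}\phi(t)\psi(t),\qquad \psi(t)\triangleq\mathbb E\Big[\sqrt{\det G}\,\sqrt{\lambda+\xi_t^TD\xi_t}\Big],
$$

where $\xi_t\sim\mathcal N(0,\Sigma(I+t\Sigma)^{-1})$ is independent of $X$.

The mean of a convex function of a centered Gaussian vector increases with its covariance. The covariance of $\xi_t$ decreases with $t$, while that of $\sqrt t\,\xi_t$ increases. Thus $\psi(t)$ is nonincreasing and $\sqrt t\,\psi(t)$ is nondecreasing.

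Multiply the density by $t^{-i}$. Apply Identity 8 once with $M=N-2i$ and weight $\sqrt t\,\psi$, and once with $M=N+1-2i$ and weight $\psi$. This gives

$$
q_{N-2i}\le\frac{\mathbb E[t^{1-i}]}{\mathbb E[t^{-i}]}\le q_{N+3-2i}.
$$

Multiplying over $i\le k$ and using (3.3) proves (3.1).

In case 2, the residual (2.1) is a centered Gaussian given the inputs. Its variance is $\rho^2S$ by Identity 1, which gives the moment formula.

In case 1, changing the sign of $b_j$ together with coordinate $j$ of all inputs leaves $\ell$ unchanged. We may therefore give the $b_j$ independent uniform signs. Replacing these signs by standard normal variables can only increase the even moments of (2.1), as termwise expansion shows. The resulting conditional variance is

$$
\sum_jb_j^2(D\hat x)_j^2+\sigma^2\big(1+\hat x^TXG^{-2}X^T\hat x\big)\le\rho^2S.
$$

Finally, $\mathbb E[S^k]\le(N\kappa_{N-2k})^k$, and Stirling's bounds give $(2k-1)!!\le\sqrt2(2k/e)^k$. By Markov's inequality, (3.2) fails with probability at most $\sqrt2e^{-k}\le\delta$. ∎

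In case 2, the label is distributed as $\mathcal N(\hat w^T\hat x,\rho^2S)$ given the prompt and $\hat x$. No predictor has a smaller value of $\mathbb E[\ell^k]$, so the left side of (3.1) yields lower bounds for every in-context learner.

## 4. Results for Least Norm and Least Squares Regression

We first compare with the closed forms in [1]. For $\Sigma=I$ and $\lambda=0$, they give

$$
\alpha_j=1-\frac Nn,\qquad \beta_j=\frac{(n-N)(n-N-1)}{n(n-1)}.
$$

These values obey Theorem 2.2, since $r_j(M)=1-M/n$ for $0\le M\le n$.

For least squares with $N\ge n+2$, every covariance gives $\mathcal V=\sigma^2n/(N-n-1)=\mathcal V_*/(1-1/\nu)$. This case is a limit of the regularized problem, so the order $1/\nu$ in Corollary 2.3 cannot be improved. For $|N-n|\le1$ and $\sigma>0$, the unregularized error has infinite mean.

Formula (1.2) has been used to classify interpolation as benign, tempered or catastrophic, according to whether the limiting error is $\sigma^2$, larger but finite, or infinite [22]. For Gaussian inputs this use needs no spectral hypothesis.

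**Theorem 4.1 (Limits of the Expected Error).** *Fix $\sigma>0$. Take any sequence of problems with $N\to\infty$, allowing $n$, $\Sigma$, $b$ and $\lambda\ge0$ to vary. Then $\mathbb E[\ell]$ converges in $[\sigma^2,\infty]$ if and only if $L$ does, and the limits agree.*

*Proof.* Every subsequence has a further subsequence on which either $\nu\to\infty$ or $\nu\le C$ for a constant $C\ge28$. In the first case, $\mathbb E[\ell]/L\to1$ by Corollary 2.3.

In the second case, $L\ge\sigma^2N/C\to\infty$. As a function of $\lambda$, $\nu$ is continuous and tends to $N$ as $\lambda\to\infty$. For $N>C$, some $\lambda'\ge\lambda$ therefore has $\nu=C$. The component $\mathcal V=\sigma^2\mathbb E\operatorname{Tr}[G^{-2}F]$ is nonincreasing in $\lambda$. Corollary 2.3 at $\lambda'$ gives $\mathcal V\ge\sigma^2(N-C)/(2C)\to\infty$. ∎

The least norm problem also describes randomized low-rank approximation.

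**Corollary 4.2 (Randomized Low-Rank Approximation).** *Let $A$ have rank $n$ and nonzero squared singular values $s_1\ge\dots\ge s_n$. Let $\Omega$ be a standard Gaussian matrix with $2\le N\le n-2$ columns, and let $P$ project orthogonally onto the range of $A\Omega$. With $\lambda=0$,*

$$
N\kappa_N\le\mathbb E\|A-PA\|_F^2\le(N-1)\kappa_{N-1}.
$$

*Proof.* In the basis of left singular vectors, $A\Omega$ has the law of $X$, and $\|A-PA\|_F^2=\operatorname{Tr}[\Sigma D]$. Apply (2.3). ∎

For an integer $0\le m<N-1$, the equation for $\kappa_{N-1}$ gives $N-1\le m+\kappa_{N-1}^{-1}\sum_{j>m}s_j$. Hence

$$
(N-1)\kappa_{N-1}\le\Big(1+\frac{m}{N-m-1}\Big)\sum_{j>m}s_j.
$$

The right side is the square of the Frobenius bound of Halko, Martinsson and Tropp [19, Theorem 10.5]. Corollary 4.2 is at least as strong for every spectrum, and adds a lower bound that matches up to one column of $\Omega$.

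## 5. Connections to Existing Work & Conclusions

For Gaussian inputs, the asymptotic theory of ridge regression determines the expected error at finite sample size up to a few examples. The shifts by one and three visible in [1] bound the finite sample correction for every covariance and regularization strength.

The closest exact results are those of Dereziński, Liang and Mahoney [16], who obtain closed forms by replacing the i.i.d. design with a determinantal one. For the original design, Dereziński et al. [17] and Dereziński and Rebrova [18] approximate the expected projection, with errors controlled by quantities such as the stable rank. Inequality (2.2) needs no such parameter. Tsigler and Bartlett [15] bound the ridge error up to constant factors for broad classes of designs. Compared with the multiplicative estimates of [11, 12], Corollary 2.3 gives the optimal order for the expectation, with an explicit constant and the single condition $\nu>14$.

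Formula (1.2) and the device of removing one feature are standard; see [10]. Identity 7 is the principle behind the mixed characteristic polynomials of Marcus, Spielman and Srivastava [20], and related expected determinants appear in [16]. To our knowledge, the monotonicity (2.5), the representation (2.9)–(2.10) and the resulting bounds are new.

The proofs rely on rotating Gaussian features, and make no claim about other designs. For a fixed task, the tail bound depends on $\max_j|b_j|$ and can be loose when the task is concentrated on a few eigendirections. The results cover an implicit gradient step and the limit of gradient descent. Whether explicit gradient descent, stopped early, obeys bounds of the same shifted form is not addressed here.

## 6. Appendix

### 6.1 Identities

Identities 2, 4, 5 and 6 are standard; see [21] for the last two.

1. $D^2+\lambda XG^{-2}X^T=D$.

2. Adding a column $x$ to $X$ multiplies $\det G$ by the Schur complement $\lambda+x^TDx$. Its reciprocal is the corresponding diagonal entry of the new inverse.

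3. For $a,c>0$ and uniform $\theta$,
$$
\mathbb E\log(a\cos^2\theta+c\sin^2\theta)=2\log\frac{\sqrt a+\sqrt c}{2},\qquad
\mathbb E\frac{\cos^2\theta}{(a\cos^2\theta+c\sin^2\theta)^2}=\frac1{2a\sqrt{ac}}.
$$

4. If $z\sim\mathcal N(0,I)$, $B\succeq0$ and $\tilde z\sim\mathcal N(0,(I+B)^{-1})$, then
$$\mathbb E\big[f(z)e^{-z^TBz/2}\big]=\det(I+B)^{-1/2}\,\mathbb E[f(\tilde z)].$$

5. An $N\times n$ standard Gaussian matrix $Z$ with $n\ge N+2$ factors as $W^{1/2}O$. Here $W=ZZ^T$ is independent of $O$, $OO^T=I$, and $\mathbb E[W^{-1}]=I/(n-N-1)$.

6. For $N\ge2$, the map from $V\in\mathbb R^{N\times2}$ to the eigenvalues of $V^TV$ sends Lebesgue measure to a constant multiple of $|t_1-t_2|(t_1t_2)^{(N-3)/2}\,dt_1\,dt_2$.

7. Let $B$ be fixed, and let $R_1,\dots,R_m$ be independent square matrices of rank at most one, with all moments finite. Then $\mathbb E\det(B+\sum_kR_k)$ depends on the $R_k$ only through their means.

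8. Let $\lambda>0$, $M>0$ and $p\in\{1,2\}$. Suppose $t>0$ has density proportional to $t^{pM/2-1}\phi(t)^p\,h(t)$. If $h$ is nondecreasing, then $\mathbb E[t]\ge q_M$. If $h$ is nonincreasing, then $\mathbb E[t]\le q_{M+2/p}$.

9. For $0<c<\nu$,
$$(1-c/\nu)\,q_N\le q_{N-c}\le q_{N+c}\le\frac{q_N}{1-c/\nu}.$$

### 6.2 Some Proofs

**Identity 1.** Expand $D^2$ and substitute $X^TX=G-\lambda I$.

**Identity 3.** We have

$$a\cos^2\theta+c\sin^2\theta=\Big|\frac{\sqrt a+\sqrt c}2+\frac{\sqrt a-\sqrt c}2e^{2i\theta}\Big|^2.$$

The first formula follows from the mean value property of harmonic functions. Applying $\partial_a+\partial_c$ gives $\mathbb E(a\cos^2\theta+c\sin^2\theta)^{-1}=(ac)^{-1/2}$. Applying $-\partial_a$ to this gives the second formula.

**Identity 7.** If $R$ has rank at most one, then $\det(B'+R)=\det B'+\operatorname{Tr}[\operatorname{adj}(B')R]$ for every $B'$. Condition on all but one summand. The remaining summand can then be replaced by any independent matrix of rank at most one with the same mean. Repeat for each summand.

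**Identity 8.** First take $h=1$. The functions $t^{pM/2}\phi(t)^p$ and $t^{pM/2+1}\phi(t)^p$ vanish at $0$ and $\infty$. Integrating their derivatives gives

$$
\mathbb E[\Phi(t)]=M,\qquad \mathbb E[t\Phi(t)]=(M+2/p)\,\mathbb E[t].
$$

The function $\Phi$ is concave. The function $t\Phi(t)=\lambda t^2+\sum_j\big(t-t/(1+s_jt)\big)$ is convex. Jensen's inequality therefore gives $M\le\Phi(\mathbb E[t])\le M+2/p$. By Chebyshev's association inequality, a nondecreasing weight $h$ can only raise the mean, and a nonincreasing weight can only lower it.

**Identity 9.** Put $r_j=r_j(N)$ and $p_j=1-r_j$, so that $\nu=\lambda q_N+\sum_jp_jr_j$. For $x>0$,

$$
\Phi(xq_N)-N=(x-1)\Big(\lambda q_N+\sum_j\frac{p_jr_j}{r_j+xp_j}\Big).
$$

The bracket is at least $\nu/\max(1,x)$. Taking $x=1-c/\nu$ gives $\Phi(xq_N)\le N-c$. Taking $x=(1-c/\nu)^{-1}$ gives $\Phi(xq_N)\ge N+c$.
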